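# Learning to Replace a Black-Box Solver: The Cost of Exact Amortized Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed structured classifier solves one integer linear program after another over the same constraints. We ask how many calls to its black-box solver are needed if no prediction is allowed to change. Let $d$ be the number of binary variables. Let OPT be the number of calls needed by a clairvoyant who knows the constraints and all future inputs, and only has to prove its answers. We give a deterministic online algorithm that makes $\exp(O(\sqrt{d\log d\,\log(2\,\mathrm{OPT})}))$ calls, for every black box and every input sequence. For a program with polynomially many constraints, it makes one call per distinct output and $2^{O(\sqrt d\log d)}$ further calls, however long it runs. Methods that only observe the solver can need nearly $2^d$ calls. For bounded integer costs and zero duality gap, the additional computation can also be made subexponential. We prove that the exponent is optimal up to a factor $O(\log d)$, even for randomized algorithms that may err, on programs with zero duality gap and at most two distinct outputs.

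## 1. Introduction

Structured classifiers for parsing, information extraction and similar tasks predict by optimizing a linear score over a combinatorial set. This inference step can be written as an integer linear program (ILP), and it is often the expensive part of prediction (Roth and Yih, 2004). Inputs of the same shape share their constraints and differ only in their costs. A deployed classifier therefore spends its lifetime optimizing new objectives over the same feasible set.

Few distinct structures are ever predicted, which suggests that most solver calls could be avoided. Srikumar et al. (2012) gave conditions under which a cached output is provably optimal for a new input. Their rules never err, but come with no bound on how often the solver is still needed. Pan and Srikumar (2018) conjectured that watching a black-box solver over its lifetime suffices to predict faster at the same accuracy. They trained a search heuristic to imitate the solver, and proved a mistake bound under a margin assumption. Their heuristic does not certify its predictions.

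This leaves a basic question open: *If every prediction must equal that of the black box, how many times must the black box be called?*

We answer this question up to a logarithmic factor in the exponent. Brute force identifies the feasible set with $2^d$ calls, and a clairvoyant needs OPT calls. In the worst case, the logarithm of the number of calls that a learner needs is essentially the geometric mean of the logarithms of these two numbers. The upper bound assumes no margin, input distribution, bound on coefficients or tight relaxation.

Observation alone cannot achieve this. Our learner invents its own objectives, each of which asks the solver whether some inequality holds for all feasible structures. Choosing these inequalities requires a separation theorem for the Boolean cube. Given a random halfspace, a subexponential number of fixed halfspaces separate the points it often contains from the points it almost never contains.

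In summary, we give (a) an exact online algorithm whose calls are bounded in terms of those of the clairvoyant, (b) a variant with subexponential overhead in time under the zero-gap condition that motivates the heuristic of Pan and Srikumar, and (c) an unconditional lower bound that nearly matches both. In particular, no general method gets by with polynomially many calls, even when the clairvoyant does.

## 2. Notation and Preliminaries

Our running example is the entity and relation task used by Pan and Srikumar (2018). In the sentence "*Marta* works for *Acme*", we must label two entities and the relation in each direction. With one indicator per decision and label, a structure is a point of $\{0,1\}^{20}$. Constraints exclude, for instance, a `WorkFor` relation whose source is a location. All sentences with two entities have the same feasible set, and the trained model turns each sentence into a cost vector.

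In general, we fix $d\ge2$ and a nonempty feasible set $\mathcal Y\subseteq\{0,1\}^d$. Inputs of different shapes are handled separately. A *lifetime* is any sequence of costs $c_1,\dots,c_T\in\mathbb R^d$, and the predictions are

$$y_t=\arg\min_{y\in\mathcal Y}\;c_t\cdot y .$$

We assume that these minimizers are unique. Lexicographic tie-breaking fits this assumption after a small perturbation of the costs. We write $M$ for the number of distinct $y_t$.

### 2.1 Black-box Inference

The learner does not know $\mathcal Y$. It may call **Solve**$(a)$ on any $a\in\mathbb R^d$, and receives some minimizer of $a\cdot y$ over $\mathcal Y$. It must answer $c_t$ before seeing $c_{t+1}$. A learner is *exact* if it outputs every $y_t$ correctly, for every feasible set and every lifetime.

The objective $\mathbf 1-2z$ tests whether $z\in\mathcal Y$, so $2^d$ calls always suffice.

### 2.2 Inference as Certification

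A *cut* is an open halfspace $H=\{z:a\cdot z<b\}$. It is *valid* if it contains no feasible point. The single call **Solve**$(a)$ either proves $H$ valid or returns a feasible point in $H$.

A point $z\in\{0,1\}^d$ is a *rival* if $c_t\cdot z<c_t\cdot y_t$ for some $t$. In our example, the rivals are the inconsistent labelings that the model prefers to its actual prediction on some sentence.

Let $m\ge1$ be the smallest number of valid cuts that cover all rivals. If $\mathcal Y$ is defined by $m_0\geq 1$ inequalities, then $m\le m_0$ for every lifetime. Also $m\le2^d$, since each infeasible point can be cut off by itself.

Consider a list of calls $a_j$ with answers $u_j$. A set is consistent with this list if it contains every $u_j$ and misses every cut $\{z:a_j\cdot z<a_j\cdot u_j\}$. The list *certifies* the lifetime if each $y_t$ is a minimizer of $c_t$ over every consistent set. We define OPT as the length of the shortest such list.

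By considering the smallest and largest consistent sets, we see that a list certifies the lifetime exactly when its answers include every $y_t$ and its cuts cover every rival. Hence

$$\max(M,m)\le\mathrm{OPT}\le M+m. \tag{1}$$

## 3. Speeding up Inference without Errors

We first show that a learner must do more than observe. Call a learner *passive* if it invokes the solver only on costs from the lifetime. The reuse rules of Srikumar et al. (2012) are passive.

**Proposition 1.** *There is an instance with one constraint and $\mathrm{OPT}=1$ on which every exact passive learner makes $\binom d{\lfloor d/2\rfloor}$ calls.*

*Proof.* Let $\mathcal Y=\{0\}$, defined by $\sum_i z_i\le0$. One call on $-\mathbf 1$ determines $\mathcal Y$. For each set $S$ of $\lfloor d/2\rfloor$ coordinates, let the lifetime contain the cost $c_S$ that equals $-1$ on $S$ and $d$ elsewhere. The feasible sets $\{0\}$ and $\{0,\mathbf 1_S\}$ give different answers on $c_S$ and the same answer on every other cost of the lifetime. So $c_S$ cannot be skipped. ∎

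### 3.1 Cuts for Structural Validity

Suppose that the learner's uncertainty about the constraints is a finitely supported distribution $\nu$ over cuts. For $p\in\mathbb R^d$, let

$$q(p)=\Pr_{H\sim\nu}[p\in H].$$

The learner would like to prove that all points with large $q$ are infeasible. It could test cuts drawn from $\nu$. However, the solver may refute such a cut with a point of tiny $q$, which teaches the learner almost nothing. We need cuts for which every possible refutation is informative.

**Theorem 1 (Separation).** *Let $0<\epsilon\le1$, let $k\ge1$ be an integer, and put*

$$\Lambda=(k+1)^{d/k},\qquad \eta=\frac{\epsilon}{2(d+1)\Lambda},\qquad N=\left\lceil\frac{2dk\Lambda}{\epsilon^{k}}\right\rceil .$$

*For every $\nu$, there are at most $N$ cuts whose union contains every $z\in\{0,1\}^d$ with $q(z)\ge\epsilon$, and no $z\in\{0,1\}^d$ with $q(z)<\eta$.*

*Proof.* See Section A of the supplement. ∎

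The cuts may have arbitrary real coefficients. There are $2^{\Theta(d^2)}$ different cuts on the cube, which is too many for a union bound. The proof instead counts averages of at most $k$ cube points, of which there are at most $k(k+1)^d$.

## 4. Learning the Cuts

Our learner combines Theorem 1 with the halving method (Littlestone, 1988). Let $\mathcal H$ contain one cut for each subset of the cube that a cut can define. Then $|\mathcal H|\le2^{(d+1)^2}$ (Cover, 1965).

The learner keeps a cache of outputs, a pool of cuts known to be valid, a guess $g$ for $m$, and a set $\mathcal V\subseteq\mathcal H^g$ of candidate certificates. A tuple *covers* a point if one of its cuts contains the point. The distribution $\nu_{\mathcal V}$ picks a uniform tuple from $\mathcal V$, and then a uniform entry of that tuple. Let $k(g)$ minimize $k(2g)^{k+2}(k+1)^{2d/k}$ over the positive integers.

**Algorithm 1.** Exact inference with a black-box solver.

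```
 1  cache ← ∅;  g ← 1;  V ← H;  pool ← Rebuild()
 2  for each cost c_t:
 3      ŷ ← cheapest cached structure (cost ∞ if the cache is empty)
 4      if the pool covers every cube point cheaper than ŷ: output ŷ
 5      else:
 6          z ← an uncovered cube point cheaper than ŷ
 7          y ← Solve(c_t);  output y
 8          if y is not in the cache: add it
 9          else: delete from V all tuples that do not cover z
10                pool ← Rebuild()

    Rebuild():
11  repeat:
12      if V is empty: g ← 2g;  V ← H^g
13      take the cuts of Theorem 1 for ν_V, ε = 1/(2g), k = k(g)
14      test each cut with one call;  if all are valid, return them
15      u ← a feasible point found in one of the cuts
16      delete from V all tuples that cover u
```

The learner skips the solver only when the pool proves a cached structure optimal (line 4). It makes progress in two ways. An uncovered rival is a point that most candidates fail to cover (line 9). A refuted cut yields a feasible point that many candidates wrongly cover (line 16).

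**Call bound.** Both events shrink $\mathcal V$, which gives our main result.

**Theorem 2 (Speedup call bound).** *Algorithm 1 is exact. On every feasible set and every lifetime, and for every integer $k\ge1$, it makes at most*

$$M+O\!\left(d^4k\,(4m)^{k+2}(k+1)^{2d/k}\right) \tag{2}$$

*calls. Consequently, its number of calls is at most*

$$M+\exp\!\Big(O\big(\sqrt{d\log d\,\log(2m)}\big)\Big),$$

*and also at most $\exp\big(O(\sqrt{d\log d\,\log(2\,\mathrm{OPT})})\big)$.*

*Proof.* See Section B of the supplement. ∎

The bound does not depend on $T$, and the algorithm is told neither $M$ nor $m$. Letting $k$ grow slowly in (2) also shows that whenever the clairvoyant needs $2^{o(d)}$ calls, so does the learner.

### 4.1 Avoiding Exponential Computation

Algorithm 1 saves calls, but it is not fast. The set $\mathcal V$ is huge, and line 4 is itself an integer program.

Pan and Srikumar (2018) motivate their heuristic by the case of zero duality gap. In that case we can remove both obstacles. We say that $m$ inequalities *close the gap* if they hold on $\mathcal Y$ and, together with $0\le z\le1$, define a polytope on which each $c_t$ has minimum value $c_t\cdot y_t$. These inequalities need not be the ones that the solver uses.

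**Theorem 3.** *Suppose that the costs are integer vectors with entries in $[-C,C]$, and that some unknown $m$ inequalities with real coefficients close the gap, where $1\le m,C\le2^d$. There is a randomized learner, given $m$ and $C$, that never outputs a wrong prediction. With probability at least $9/10$, it makes at most $M+\Psi$ calls in total and spends time at most $\Psi+M\,\mathrm{poly}(d)$ on each example outside the solver, where*

$$\Psi=\exp\!\Big(O\big(\sqrt{d\log(dC)\log(2m)}\big)\Big).$$

*Proof.* See Section C of the supplement. ∎

This learner solves a linear program over its pool, and records the fractional optimum whenever the resulting bound is too weak. For each small set of recorded points, it adds random valid cuts that remove all of them.

## 5. Limits of Speedup

Two questions remain:

1. Can a better learner get by with polynomially many calls when OPT is polynomial?
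2. Does it help to allow errors, to reveal the lifetime in advance, or to promise a small ILP with zero duality gap?

The next theorem rules out polynomially many calls even when all these advantages are granted together.

**Theorem 4 (Lower bound).** *There is a constant $c_0>0$ such that, for all large $d$ and all $m$ with $d^5\le m\le2^{c_0d}$, there are a lifetime and a family of black boxes with the following properties.*

- *Each feasible set is defined by at most $m$ inequalities, and these inequalities close the gap.*
- *All costs and constraint coefficients are integers of magnitude at most $d$, and $M\le2$.*
- *Suppose that a randomized learner makes at most $Q$ calls on each member of the family, and gets each individual prediction right with probability at least $2/3$. Then*

$$Q\ge\exp\!\Big(\Omega\big(\sqrt{d\log m/\log d}\big)\Big).$$

*Proof.* See Section D of the supplement. ∎

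Throughout this range, the exponents in Theorems 2 and 3 are optimal up to a factor $O(\log d)$. For $m=d^5$ and polynomially many outputs, the worst-case number of calls lies between $2^{\Omega(\sqrt d)}$ and $2^{O(\sqrt d\log d)}$.

The construction has a large set of infeasible *decoys*. A few hidden constraints exclude all of them. An error-correcting code ensures that every other candidate structure almost surely satisfies the hidden constraints, so the solver's answers do not reveal those constraints. A redundant binary encoding ensures that a learner who does not know them can rule out only a tiny fraction of the decoys with each call.

## 6. Discussion and Related Work

Amortized ILP inference was introduced by Srikumar et al. (2012) and extended by Kundu et al. (2013) and Chang et al. (2015). These papers give sufficient conditions for reuse and measure the savings empirically. We know of no earlier subexponential bound on the lifetime calls of an exact method for general ILPs, nor of a comparable lower bound for learners that choose their own objectives.

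Other approaches to repeated optimization make different assumptions. Alabi et al. (2019) allow a small rate of mistakes. Ye and Bennouna (2026) learn a subspace of solutions, and Le et al. (2026) learn Lagrange multipliers, both from random instances. Guyard et al. (2026) compile a known feasible set into a linear decision tree. In our setting the feasible set is unknown, the inputs are adversarial, and all answers are certified.

The closest technical work is that of Patel and Vempala (2026), which followed Alman et al. (2026). They PAC-learn intersections of $m$ halfspaces with integer weights at most $W$ on the cube in time $2^{O(\sqrt{d\log(dW)\log m})}$, up to polynomial factors. Their idea of sampling a random halfspace consistent with a few negative examples, and their volume argument, underlie Theorem 3. We adapt them to an adversarial stream and an optimization oracle. That argument gives no saving for unrestricted weights, which a comparison with OPT must allow and which Theorem 1 handles. Square-root exponents also arise in the exact learning of DNF formulas (Bshouty, 1996; Hellerstein and Raghavan, 2005).

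Several other ideas are borrowed. The proof of Theorem 1 uses dependent random choice (Fox and Sudakov, 2011), and counting sums of cube points in place of halfspaces goes back to Chow (1961). The parameter $m$ is a lifetime version of the relaxation complexity of Kaibel and Weltge (2015), and our decoys are a distributional form of their hiding sets. The square root in Theorem 4 has the same source as in the set disjointness bound of Babai et al. (1986).

Our results concern the worst case. We do not propose the algorithms as practical methods, and the lower bound does not preclude large savings on natural data.

## 7. Conclusions

We asked how often a black-box solver must be called if its predictions are to be reproduced exactly. Passive reuse can cost nearly as much as brute force. A learner that poses its own objectives needs $2^{\tilde\Theta(\sqrt d)}$ calls in the worst case over programs with polynomially many constraints and outputs. It remains open to close the logarithmic gap in the exponent, and to remove the dependence on $C$ from Theorem 3.

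---

# Supplementary Material

## A. Proof of the Separation Theorem

The proof rests on two lemmas. Recall that $\Lambda=(k+1)^{d/k}$. Let $\Gamma$ be the set of averages of between $1$ and $k$ cube points, with repetition allowed. A sum of $j$ cube points lies in $\{0,\dots,j\}^d$, so $|\Gamma|\le k\Lambda^k$.

The first lemma finds an approximate centerpoint in $\Gamma$.

**Lemma 1.** *For every nonempty $F\subseteq\{0,1\}^d$, there is a point $p\in\Gamma\cap\operatorname{conv}F$ such that every cut containing $p$ contains at least $|F|/(k\Lambda)$ points of $F$.*

*Proof.* Let $Z_1,Z_2,\dots$ be independent and uniform on $F$, and put

$$P_j=\max_\sigma\Pr[Z_1+\dots+Z_j=\sigma].$$

Then $P_0=1$ and $P_k\ge\Lambda^{-k}$. Hence $P_j\ge P_{j-1}/\Lambda$ for some $1\le j\le k$. Let $\sigma$ attain $P_j$, and put $p=\sigma/j\in\Gamma\cap\operatorname{conv}F$.

Let $H$ be a cut containing $p$. The complement of $H$ is convex, so whenever $Z_1+\dots+Z_j=\sigma$, some $Z_i$ lies in $H$. Given $Z_i$, the other variables produce the required sum with probability at most $P_{j-1}$. Therefore

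$$P_j\le j\,\Pr[Z_1\in H]\,P_{j-1},$$

which gives $\Pr[Z_1\in H]\ge1/(k\Lambda)$. ∎

Let $\mathcal L=\{z\in\{0,1\}^d:q(z)<\eta\}$ and $\beta=\epsilon^k/(2k\Lambda)$.

**Lemma 2.** *Let $I$ be a nonempty set of cube points with $q(z)\ge\epsilon$ for all $z\in I$. Some cut misses $\mathcal L$ and contains at least $\beta|I|$ points of $I$.*

*Proof.* If $\mathcal L$ is empty, take a cut containing the whole cube. Otherwise, draw $H_1,\dots,H_k$ independently from $\nu$. Let $J$ be their intersection, and let $F=I\cap J$. Then $\mathbb E|F|\ge\epsilon^k|I|$. Since $|F|\le|I|$,

$$\Pr\big[\,|F|\ge\epsilon^k|I|/2\,\big]\ge\epsilon^k/2. \tag{3}$$

By Carathéodory's theorem, each $p\in\operatorname{conv}\mathcal L$ is a convex combination of at most $d+1$ points of $\mathcal L$. A cut containing $p$ contains one of these points. Thus $q(p)<(d+1)\eta=\epsilon/(2\Lambda)$. A union bound over $\Gamma$ gives

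$$\Pr[\,J\cap\Gamma\cap\operatorname{conv}\mathcal L\ne\emptyset\,]<k\Lambda^k\Big(\frac{\epsilon}{2\Lambda}\Big)^k\le\frac{\epsilon^k}2. \tag{4}$$

By (3) and (4), there is an outcome with $|F|\ge\epsilon^k|I|/2$ and $J\cap\Gamma\cap\operatorname{conv}\mathcal L=\emptyset$. Take the point $p$ that Lemma 1 gives for this $F$. It lies in $\Gamma$, and it lies in $J$ because $J$ is convex. So $p\notin\operatorname{conv}\mathcal L$, and some cut contains $p$ and misses $\mathcal L$. By Lemma 1, that cut contains at least $|F|/(k\Lambda)\ge\beta|I|$ points of $I$. ∎

*Proof of Theorem 1.* Start with all cube points that have $q\ge\epsilon$. Apply Lemma 2 repeatedly to those not yet covered. After $N=\lceil d/\beta\rceil$ steps, at most $2^d(1-\beta)^N<1$ points remain. ∎

## B. Proof of the Call Bound

Call an execution of line 9 or line 16 a *deletion*. While the guess is $g$, let $\Lambda$, $\eta$ and $N$ be the values in Theorem 1 for $\epsilon=1/(2g)$ and $k=k(g)$. Note that $\mathcal V$ does not change between the return of Rebuild and the next deletion.

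**Lemma 3.** *Every deletion removes at least an $\eta$ fraction of $\mathcal V$. If $g\ge m$, then $\mathcal V$ never becomes empty.*

*Proof.* The fraction of tuples that cover a point $z$ lies between $q(z)$ and $g\,q(z)$.

In line 16, the point $u$ lies in one of the cuts of Theorem 1. So $q(u)\ge\eta$, and at least an $\eta$ fraction of the tuples is removed.

In line 9, the point $z$ lies in none of these cuts. So $q(z)<1/(2g)$, and fewer than half of the tuples cover $z$. More than half are removed, and $\eta\le1/2$.

Now let $g\ge m$. Take $m$ valid cuts in $\mathcal H$ that cover all rivals, and pad them to a $g$-tuple by repetition. This tuple survives line 16, because $u$ is feasible. In line 9, $y_t$ was already cached, so $\hat y=y_t$ and $z$ is a rival. The tuple therefore survives line 9 too. ∎

*Proof of Theorem 2.* Cached structures are feasible, and the cuts in the pool are valid. So line 4 outputs the true minimizer, and the algorithm is exact.

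At most $M$ calls add a structure to the cache. We count the other calls separately for each guess $g$. Initially $|\mathcal V|\le2^{g(d+1)^2}$. By Lemma 3, the number of deletions under this guess is at most

$$g(d+1)^2/\eta+1=4g^2(d+1)^3\Lambda+1.$$

Every execution of line 14, except the last one of the run, is followed by a deletion under the same guess. Between consecutive deletions we count at most $N$ calls in line 14 and one call in line 7. The guess $g$ therefore costs

$$O\!\left(d^4k\,(2g)^{k+2}(k+1)^{2d/k}\right)$$

calls for $k=k(g)$. By the definition of $k(g)$, the same bound holds for every $k$. By Lemma 3, all guesses are powers of two smaller than $2m$. Summing the geometric series gives (2).

Take $k=\lceil\sqrt{d\ln d/\ln(4m)}\,\rceil$. Since $m\le2^d$, the logarithm of the second term of (2) is $O(\sqrt{d\log d\log(2m)})$. Finally, (1) gives $m\le\mathrm{OPT}$ and $M\le\min(2^d,\mathrm{OPT})$. Hence $\ln M\le\sqrt{d\ln\mathrm{OPT}}$, and the last bound follows. ∎

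## C. Proof of Theorem 3

We use the following standard results.

- **Ellipsoid method** (Grötschel et al., 1988). Suppose that a convex subset of $[-2,2]^r$ has a separation oracle and contains a cube of radius $\rho$. Then a point of the set can be found in time $\mathrm{poly}(r,\log(1/\rho))$.
- **Sampling** (Dyer et al., 1991). If such a cube is known, one can sample within total variation distance $\epsilon$ of the uniform distribution on the set in time $\mathrm{poly}(r,\log(1/\rho),1/\epsilon)$.
- **Nets** (Blumer et al., 1989). Consider a family of sets of VC dimension at most $D$. With probability $1-\delta$, a sample of size $O(\epsilon^{-1}(D\log(2/\epsilon)+\log(1/\delta)))$ meets every set in the family that has probability at least $\epsilon$.

**Coordinates.** We first compute a barycentric spanner, following Awerbuch and Kleinberg (2008). Start with one feasible point. Minimize and maximize each member of a basis of the linear functions that are constant on the points found so far. This either enlarges their affine hull or shows that it contains $\mathcal Y$. After $O(d^2)$ calls, we have affinely independent $u_0,\dots,u_r\in\mathcal Y$ that span the affine hull of $\mathcal Y$. The case $r=0$ is trivial, so assume $r\ge1$.

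Write each point of the hull as $x=u_0+\sum_i\xi_i(x)(u_i-u_0)$. While some $y\in\mathcal Y$ has $|\xi_i(y)|>2$, which $2r$ calls can test, replace $u_i$ by $y$. Each replacement more than quadruples the Gram determinant of the vectors $u_i-u_0$, which is an integer in $[1,d^d]$. After $\mathrm{poly}(d)$ calls, we therefore have $\xi(\mathcal Y)\subseteq[-2,2]^r$.

For $a\in\mathbb R^r$, let $h(a)=\min_{y\in\mathcal Y}a\cdot\xi(y)$. Evaluating $h$ takes one call. Let $\bar u$ be the average of $u_0,\dots,u_r$. Then $a\cdot\xi(\bar u)$ is the average of the numbers $0,a_1,\dots,a_r$. Each of them is at least $h(a)$, and their range is at least $\|a\|_\infty$. Hence

$$a\cdot\xi(\bar u)-h(a)\ge\|a\|_\infty/(d+1). \tag{5}$$

**The learner.** Put

$$\lambda=\frac1{dC+2},\qquad\gamma=\frac\lambda{d+1},\qquad\rho=\frac\gamma{16d},\qquad k=\left\lceil\sqrt{\frac{d\ln(1/\rho)}{\ln(em)}}\,\right\rceil,\qquad\epsilon=\rho^{d/k}.$$

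The pool is now a set of vectors $a\in\mathbb R^r$. Define

$$f_x(a)=h(a)-a\cdot\xi(x).$$

Let $P$ be the polytope of points $x$ in the affine hull such that $x\in[0,1]^d$, $\xi(x)\in[-2,2]^r$, and $f_x(a)\le0$ for every $a$ in the pool. It always contains $\mathcal Y$.

Given $c_t$, the learner finds a vertex $x$ of $P$ that minimizes $c_t$, and the cheapest cached structure $\hat y$. If $c_t\cdot x>c_t\cdot\hat y-1$, it outputs $\hat y$. This is correct because the costs are integers. Otherwise it calls the solver and outputs $y_t$. If $y_t$ is new, it is cached. If not, the learner *records* $x$.

For a set $S$ of recorded points, define

$$V_S=\{a\in[-2,2]^r:\ f_x(a)\ge\gamma/2\text{ for all }x\in S\}.$$

Each $f_x$ is concave and $4d$-Lipschitz in the sup norm. One call gives its value and a supergradient. So $V_S$ is convex and has a separation oracle.

Whenever a new set $S$ of fewer than $k$ recorded points becomes available, including $S=\emptyset$ at the start, the learner does the following.

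1. It runs the ellipsoid method, with radius $\rho$, to find $a\in[-\frac32,\frac32]^r$ such that $f_x(a)\ge3\gamma/4$ for all $x\in S$. If this fails, it skips $S$. If it succeeds, the cube of radius $\rho$ about $a$ lies in $V_S$.
2. It draws $O(\epsilon^{-1}(d\log(2/\epsilon)+\log(10mk)))$ independent samples, each within total variation distance $\epsilon/2$ of uniform on $V_S$. It rounds their coordinates to multiples of $\rho$, and adds them to the pool.

**Lemma 4.** *There are at most $m$ fixed vectors $a^{(j)}$ with $\|a^{(j)}\|_\infty=1$ such that every recorded $x$ has $f_x(a^{(j)})>\gamma$ for some $j$.*

*Proof.* Restrict the $m$ hidden inequalities to the affine hull, and discard those that become constant. The others can be written as $a^{(j)}\cdot\xi\ge b_j$, where $\|a^{(j)}\|_\infty=1$ and $b_j\le h(a^{(j)})$.

Suppose that $x$ is recorded at time $t$, so that $c_t\cdot x\le c_t\cdot y_t-1$. Let $x'=(1-\lambda)x+\lambda\bar u$, which lies in $[0,1]^d$. Since $c_t\cdot\bar u\le c_t\cdot y_t+dC$, we have $c_t\cdot x'\le c_t\cdot y_t-\lambda$. The hidden inequalities close the gap, so $x'$ violates one of them, say the $j$th. Thus $a^{(j)}\cdot\xi(x')<h(a^{(j)})$. Rearranging and using (5) gives

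$$(1-\lambda)f_x(a^{(j)})>\lambda\big(a^{(j)}\cdot\xi(\bar u)-h(a^{(j)})\big)\ge\gamma.\qquad∎$$

*Proof of Theorem 3.* Charge each recorded point to the least index $j$ given by Lemma 4. Let $S_{j,i}$ consist of the first $i$ points charged to $j$. By the Lipschitz bound, step 1 succeeds for $S_{j,i}$ when $i<k$. For every $i$, the set $V_{S_{j,i}}$ contains the cube of radius $2\rho$ about $a^{(j)}$. Hence

$$\operatorname{vol}V_{S_{j,i}}\ge\rho^d\operatorname{vol}V_\emptyset. \tag{6}$$

As $x$ varies, the sets $\{a:f_x(a)\ge\gamma/2\}$ are preimages of halfspaces under the map $a\mapsto(a,h(a))$. Their VC dimension is thus at most $d+2$. Apply the net theorem, with parameter $\epsilon/2$, to each of the at most $mk$ sets $S=S_{j,i}$ with $i<k$, conditionally on the past. With probability at least $9/10$, the following holds for all these $S$ and all $x$: if $\{f_x\ge\gamma/2\}$ fills at least an $\epsilon$ fraction of $V_S$, then it contains a sample drawn for $S$.

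Assume this event. Let $x$ be the next point charged to $j$ after $S_{j,i}$, where $i<k$. Since $x\in P$, the function $f_x$ is nonpositive on the pool. Rounding changes $f_x$ by at most $\gamma/4$, so no sample drawn for $S_{j,i}$ has $f_x\ge\gamma/2$. It follows that

$$\operatorname{vol}V_{S_{j,i+1}}<\epsilon\operatorname{vol}V_{S_{j,i}}.$$

Since $\epsilon^k=\rho^d$, charging $k$ points to one index would contradict (6). So fewer than $mk$ points are ever recorded, and at most $(em)^k$ sets are processed.

Each set costs $\mathrm{poly}(d,1/\epsilon)$ calls and time. Both $(em)^k$ and $1/\epsilon$ are $\exp(O(\sqrt{d\log(dC)\log(2m)}))$. The pool vectors and recorded points have $\mathrm{poly}(d)$ bits, so optimizing over $P$ takes time polynomial in $d$ and the pool size. Scanning the cache takes time $M\,\mathrm{poly}(d)$, and filling it takes at most $M$ calls. ∎

## D. Proof of the Lower Bound

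We use asymptotically good low-density parity-check codes (Gallager, 1963). There are constants $\kappa\in(0,1)$ and $w$ such that, for every large $K$, some binary linear code of length $K$ has dimension and minimum distance at least $\kappa K$, and is defined by at most $K$ parity checks on at most $w$ coordinates each.

**Parameters.** Let $L=\lfloor\frac14\log_2m\rfloor$. For an integer $n$, put

$$s=Ln,\qquad K=sn,\qquad\ell=\lceil\log_2(2n)\rceil.$$

Take the largest $n$ with $K(4\ell+1)+1\le d$. Any unused variables are constrained to be zero. Then $s=\Omega(\sqrt{d\log m/\log d})$. By taking $c_0$ small, we may assume that $n$ exceeds any desired constant.

**Variables.** There is one switch bit $z_0$. There are also $K$ *gadgets*, divided into $s$ blocks of $n$ gadgets each. Gadget $i$ has a *top bit* $t_i$ and $4\ell$ *low bits* $a_{ij},a'_{ij},b_{ij},b'_{ij}$, for $0\le j<\ell$. Its digits and its value are the linear functions

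$$\delta_{ij}=a_{ij}+a'_{ij}-b_{ij}-b'_{ij},\qquad v_i=2^\ell t_i+\sum_{j<\ell}2^j\delta_{ij}.$$

A gadget is *plain* if all its low bits are equal, and *odd* if $v_i$ is odd. A plain gadget has value $2^\ell t_i$, so it is not odd.

**Public constraints.** Let $y^0$ be the point with $z_0=1$ and all other bits zero. Let $\mathcal Z$ consist of $y^0$ and the points with $z_0=0$ that satisfy three conditions:

1. Each block has exactly one top bit equal to $1$.
2. Each gadget has $v_i\ge0$, and is plain or odd.
3. The indicator vector of the odd gadgets is a codeword.

The set $\mathcal Z$ is defined by $O(d)$ inequalities. We use $z_0+\sum_i t_i=1$ for each block, $z_0+x\le1$ for each low bit $x$, and $v_i\ge0$ for each gadget. The remaining conditions involve boundedly many bits at a time, so they can be written as clauses. Indeed, the parity of $v_i$ depends on four bits, and "plain or odd" says that each low bit equals $a_{i0}$ whenever $v_i$ is even.

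The *decoys* $\mathcal D$ are the points of $\mathcal Z$ with $z_0=0$ and all gadgets plain. A decoy is specified by a *transversal* $B$, which lists the gadget with top bit $1$ in each block, and by one *mask* per gadget, which is the common value of its low bits. So we may identify $\mathcal D$ with $[n]^s\times\{0,1\}^K$.

Let $\mathcal G=\mathcal Z\setminus\mathcal D$. Every point of $\mathcal G$ other than $y^0$ has at least $\kappa K$ gadgets with $v_i\ge1$. Put $\alpha=\kappa^2/32$.

**Lemma 5.** *A cut that misses $\mathcal G$ contains less than an $e^{-\alpha s}$ fraction of $\mathcal D$.*

*Proof.* Let $X$ be uniform on a subset of $\mathcal D$ of density at least $e^{-\alpha s}$. We construct a random $X'\in\mathcal G$ with $\mathbb EX'=\mathbb EX$. This suffices, since a cut containing the subset contains $\mathbb EX$, and hence contains a point of $\mathcal G$.

*Most gadgets are nearly unbiased.* Under $X$, let $\pi_i=\Pr[t_i=1]$, and let $\sigma_i$ be the mean of mask $i$. Call gadget $i$ *skewed* if $\pi_i<1/(2n)$ or $\sigma_i\notin[\frac14,\frac34]$.

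Consider the $s$ block choices and the $K$ masks. For each, let $\tau$ be the total variation distance of its law from uniform. Subadditivity of entropy and Pinsker's inequality give $\sum2\tau^2\le\alpha s$. So at most $8\alpha s$ masks have mean outside $[\frac14,\frac34]$.

A block at distance $\tau$ has at most $2n\tau$ gadgets with $\pi_i<1/(2n)$. By Cauchy–Schwarz, there are at most $2ns\sqrt{\alpha/2}=K\sqrt{2\alpha}$ such gadgets overall.

The number of skewed gadgets is therefore at most $(8\alpha+\sqrt{2\alpha})K<\kappa K$, which is less than the dimension of the code. So some nonzero codeword vanishes on all skewed gadgets. We obtain $X'$ from $X$ by redrawing the low bits of each gadget in the support of this codeword. All other bits, including all top bits, stay unchanged.

*Redrawing the digits.* Fix such a gadget and drop its index. Since $\pi\ge1/(2n)\ge2^{-\ell}$, the number $\omega=(1-\pi)/(1-2^{-\ell})$ lies in $[0,1]$.

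- If $t=0$, choose $J\in\{0,\dots,\ell-1\}$ with probability $2^{-J-1}/(1-2^{-\ell})$. Set $\delta_j=-1$ for $j<J$, $\delta_J=1$, and $\delta_j=0$ for $j>J$. The value is $1$.
- If $t=1$, then with probability $\omega2^{-\ell}/\pi\le1$ set all digits to $-1$. The value is again $1$. Otherwise, let $\delta_0$ be a uniform sign and set the other digits to zero. The value is $2^\ell\pm1$.

The value is always odd and positive, so $X'$ will lie in $\mathcal G$. Moreover, for every $j$,

$$\mathbb E\delta_j=\omega2^{-j-1}-\omega\Big(\sum_{j<J<\ell}2^{-J-1}+2^{-\ell}\Big)=0.$$

*Choosing the bits.* A digit $\pm1$ can be represented with one or three of its four bits equal to $1$. A digit $0$ can be represented with none or all four. Since $4\sigma\in[1,3]$, we can randomize so that the expected number of ones is $4\sigma$, whatever the digit is.

Together with $\mathbb E\delta_j=0$, this gives $\mathbb E(a_j+a'_j)=\mathbb E(b_j+b'_j)=2\sigma$. Swapping the two bits of each pair at random gives every low bit mean $\sigma$, as under $X$. Hence $\mathbb EX'=\mathbb EX$. ∎

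**Hidden constraints.** Let $R=\lceil4^Ln\ln(2Kn^s)\rceil$. Since $n\ln(2K)\le2K$ and $ns\ln n\le K\ell$, we have

$$R\le4^LK(\ell+3)\le4^Ld.$$

The first inequality also gives $\ln R\le L\ln4+O(\log s)$. Thus $\ln R\le\kappa s/2$ when $n$ is large.

Draw sets of gadgets $U_1,\dots,U_R$, including each gadget in each set independently with probability $1/n$. Let $\mathcal Y$ consist of the points of $\mathcal Z$ that satisfy

$$z_0+\sum_{i\in U_j}v_i\ge1\qquad(1\le j\le R). \tag{7}$$

A point of $\mathcal G\setminus\{y^0\}$ violates (7) only if some $U_j$ misses all its odd gadgets. The point $y^0$ never violates (7). Therefore

$$\Pr[y\notin\mathcal Y]\le R(1-1/n)^{\kappa K}\le e^{-\kappa s/2}\qquad\text{for each }y\in\mathcal G. \tag{8}$$

Let $\mathcal E$ be the event that, for every transversal $B$ and every gadget $i\notin B$, some $U_j$ contains $i$ and misses $B$. A given $U_j$ does so with probability $\frac1n(1-\frac1n)^s\ge4^{-L}/n$. A union bound over at most $Kn^s$ pairs gives $\Pr[\mathcal E]\ge1/2$. On $\mathcal E$, every decoy violates (7), so $\mathcal Y\subseteq\mathcal G$.

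**The lifetime.** For each transversal $B$, the lifetime contains the cost $c_B$ given by

$$c_B\cdot z=z_0+2\sum_{i\notin B}v_i.$$

**Lemma 6.** *Assume $\mathcal E$. Let $x^*$ be a decoy with transversal $B^*$, and let $\mathcal Y'=\mathcal Y\cup\{x^*\}$. Both $\mathcal Y$ and $\mathcal Y'$ are defined by at most $m$ inequalities that close the gap, with integer coefficients of magnitude at most $d$. Over $\mathcal Y$, the unique minimizer of every $c_B$ is $y^0$. The same holds over $\mathcal Y'$, except that the unique minimizer of $c_{B^*}$ is $x^*$.*

*Proof.* To define $\mathcal Y'$, keep the public constraints, and keep (7) for each $U_j$ that meets $B^*$. Replace each other inequality (7) by the $d$ inequalities

$$z_0+\sum_{i\in U_j}v_i+[z_p=x^*_p]\ge1,$$

one for each coordinate $p$. Here the bracket stands for $z_p$ or $1-z_p$, according to the value of $x_p^*$. The point $x^*$ satisfies all these inequalities. For any other binary point some bracket vanishes, so they are equivalent to (7).

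Each system has $O(d)+Rd=O(d^2\sqrt m)\le m$ inequalities. The coefficients of the constraints and of the costs have magnitude at most $2^{\ell+1}\le8n\le d$.

Suppose that a system contains (7) for some $U_j$ that misses $B$. On its relaxation, using $v_i\ge0$, we get

$$c_B\cdot z\ge z_0+2(1-z_0)=2-z_0\ge1.$$

The point $y^0$ has cost $1$, and every other feasible point has $z_0=0$ and cost at least $2$.

For $\mathcal Y$, the event $\mathcal E$ provides such a $U_j$ for every $B$. For $\mathcal Y'$ and $B\ne B^*$, apply $\mathcal E$ with a gadget $i\in B^*\setminus B$. The resulting $U_j$ meets $B^*$, so its inequality was kept.

Finally, $c_{B^*}$ is nonnegative on the relaxation for $\mathcal Y'$. It equals $0$ at $x^*$ and is at least $1$ on $\mathcal Y$. ∎

*Proof of Theorem 4.* The family consists of the sets $\mathcal Y$ and $\mathcal Y'$ of Lemma 6. Each solver returns the first minimizer in a fixed ordering of the cube that lists the decoys last.

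Fix the learner's random choices. Run it with the solver for $\mathcal G$, allowing at most $Q$ calls. This reference run depends neither on the sets $U_j$ nor on $x^*$. Now draw the sets $U_j$, and independently draw a uniform decoy $x^*$.

A call $a$ of the reference run, with answer $y$, is *disturbed* if $y\notin\mathcal Y$ or $a\cdot x^*<a\cdot y$. The cut $\{z:a\cdot z<a\cdot y\}$ misses $\mathcal G$. So (8), Lemma 5 and $\Pr[\mathcal E]\ge1/2$ give

$$\Pr[\text{some call is disturbed}\mid\mathcal E]\le2Q\big(e^{-\kappa s/2}+e^{-\alpha s}\big). \tag{9}$$

This bound still holds after averaging over the learner's random choices.

Suppose that $\mathcal E$ holds and no call is disturbed. Then the solvers for $\mathcal Y$ and $\mathcal Y'$ both give the reference answers. The learner therefore makes the same prediction for $c_{B^*}$ in both cases. By Lemma 6, it is wrong in at least one of them.

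Each of these two errors has probability at most $1/3$. So the left side of (9) is at least $1/3$, and

$$Q\ge e^{\Omega(s)}=\exp\!\Big(\Omega\big(\sqrt{d\log m/\log d}\big)\Big).\qquad∎$$
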